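\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Grad}{\operatorname{Grad}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Accelerated Mirror Descent Attains the Optimal Dimension-Free Exponent on the Balls of Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
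Convergence proofs for accelerated mirror descent start from a uniformly convex mirror map. We show that, at the level of dimension-free exponents, no method can do better than such a map allows. Consider any family of finite-dimensional normed spaces of unbounded dimension, and the minimization over the unit ball of convex functions that are smooth in the same norm. Let $q\in[2,\infty]$ be the infimum of the orders of uniform convexity attainable by mirror maps of uniformly bounded range. We prove that every randomized method with $k$ oracle calls has worst-case error at least $ck^{-1-2/q}$ over the family. Accelerated mirror descent matches this bound up to a factor $k^{o(1)}$, and up to a constant when the infimum is attained. For functions with Lipschitz $(p-1)$-th derivative, the optimal exponent is $p-1+p/q$. For $p\geqslant2$ the same exponent governs the gradient norm, when a global minimizer lies in the unit ball and the output lies in the ball of radius two. The proof rests on a dichotomy: a normed space carries either a good mirror map or a random sequence of linear forms that can only be discovered a few at a time.
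\end{abstract}

\noindent\textbf{Keywords:} Mirror descent $\cdot$ Lyapunov functions $\cdot$ Oracle complexity $\cdot$ Gradient minimization

\section{Introduction}
In high-dimensional optimization, a convergence rate is most useful when it does not depend on the number of variables. Whether such a rate is available depends on the norm in which the problem is well scaled, and mirror descent is the standard way of adapting a first-order method to that norm.

We consider the problem
\begin{equation}\label{eq:problem}
\min_{\norm{x}\leqslant R}f(x),
\end{equation}
where $\norm{\cdot}$ is an arbitrary norm and $f$ is a convex function whose gradient is $L$-Lipschitz in this norm. Mirror descent \cite{NY83} replaces the squared Euclidean distance by a mirror map $\varphi$. Nesterov's accelerated version \cite{Nes05} reads
\begin{equation}\label{eq:amd}
\begin{split}
z_i&=\argmin_{\norm{z}\leqslant R}\Big\{\beta\varphi(z)+\sum_{j<i}\frac{j+1}{2}\big[f(x_j)+\inner{\nabla f(x_j),z-x_j}\big]\Big\},\\
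x_i&=\frac{i}{i+2}y_i+\frac{2}{i+2}z_i,\\
y_{i+1}&=\argmin_{\norm{y}\leqslant R}\Big\{\inner{\nabla f(x_i),y-x_i}+\frac L2\norm{y-x_i}^2\Big\},
\end{split}
\end{equation}
for $i\geqslant0$, with $y_0=z_0$ and a weight $\beta>0$. Its error after $k$ steps is $O(k^{-2})$ if $\varphi$ is strongly convex. If $\varphi$ is only uniformly convex of order $q>2$, acceleration still gives $O(k^{-1-2/q})$ \cite{NN85,AGJ18}.

Ordinary differential equations and their Lyapunov functions explain where such rates come from \cite{SBC16,KBB15,WWJ16,SDJS22}. In this framework, Yuan and Zhang \cite{YZ23} derived a high-resolution ODE for \eqref{eq:amd} and obtained an inverse cubic rate for the smallest squared gradient mapping. They also analyzed the higher-order mirror descent of \cite{WWJ16}, which converges as $O(k^{-p})$ when $\varphi$ has order $p$. Their Lyapunov functions are built from $\varphi$, whose existence is assumed. This raises the converse question. Is the mirror map only a device of the proof, or does a fast method of any kind force a good mirror map to exist?

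For online learning the answer is known. Building on Pisier's renorming theorem \cite{Pis75}, Srebro, Sridharan and Tewari \cite{SST11} showed that mirror descent is nearly optimal in general geometries. An online adversary, however, may change the function in every round, whereas in \eqref{eq:problem} all answers must come from one convex function. Guzm\'an and Nemirovski \cite{GN15} proved a lower bound for \eqref{eq:problem} that is conditional on a suitable system of linear forms, and they constructed such systems for $\ell_s$ and Schatten norms. Randomized and higher-order versions appear in \cite{DG20,CGM24}, and optimal methods for small gradients in $\ell_s$ geometry in \cite{KPODR23,PSMZP26}. For nonsmooth problems, Sridharan \cite{Sri12} bounded the oracle complexity from below by the fat-shattering dimension. This gives near-optimality of mirror descent in spaces where independent sums and martingales behave alike. The systems in \cite{GN15,Sri12} must work for every choice of signs, so they detect only the Rademacher type of the dual space. Corollary \ref{cor:james} below shows that this can miss the whole difference between $k^{-2}$ and $k^{-1}$. To our knowledge, the optimal exponent for a general norm was not known.

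\subsection{Overview of contributions}
\begin{itemize}
\item In Section \ref{sec:2} we prove a dichotomy (Theorem \ref{thm:dichotomy}). For every $q>2$ and $N\geqslant2$, a finite-dimensional normed space has either a mirror map of order $q$, with a bound independent of the space, or a hidden chain of $N$ linear forms with the margin of order $N^{-1/q}$ found in $\ell_q$.

\item In Section \ref{sec:3} we turn hidden chains into lower bounds for randomized methods with arbitrary local oracles and unrestricted query points. Consequently, a method whose worst-case error is a sufficiently small multiple of the $\ell_q$ rate at a single value of $k$ forces the existence of a mirror map of order $q>2$ with a dimension-free bound (Corollary \ref{cor:converse}).

\item Our main result is Theorem \ref{thm:main}. For any family of normed spaces of unbounded dimension, the optimal dimension-free error for \eqref{eq:problem} with an $L$-Lipschitz $(p-1)$-th derivative is
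\[
LR^p\,k^{-(p-1+p/q)+o(1)},
\]
where $q$ is the infimum of the orders of uniformly bounded mirror maps. For $p=2$ it is attained by \eqref{eq:amd}. The lower bound holds for every $k$ without the $o(1)$ term. For $p\geqslant2$ the exponent is the same for the gradient norm, provided that a global minimizer has norm at most $R$ and the output has norm at most $2R$.
\end{itemize}
The new content is the dichotomy and the lower bound. The upper bounds use known ideas, credited where they occur, and we prove them to keep the paper self-contained.

\subsection{Notations}
Let $E\neq\{0\}$ be a finite-dimensional real normed space with unit ball $B$. Its dual $E^*$ has norm $\norm{\cdot}_*$ and unit ball $B^*$. The norm of a multilinear form is its supremum over arguments in $B$. For an integer $p\geqslant1$, let $\F^{p-1}_L$ be the class of convex functions on $E$ whose derivative $D^{p-1}f$ is $L$-Lipschitz. Thus $p=1$ is the Lipschitz case and $p=2$ is the smooth case. From now on $L=R=1$. In general, errors in value are multiplied by $LR^p$ and gradient norms by $LR^{p-1}$. Positive constants that depend only on $p$ are written $c_p,C_p$, and may differ between statements. We put
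\[
a(p,q)=p-1+\frac pq,\qquad q\in[2,\infty].
\]

A \emph{mirror map of order $q\in[2,\infty)$ and size $\kappa$} is a lower semicontinuous convex function $\varphi:B\to[0,\kappa^q]$ such that
\begin{equation}\label{eq:mid}
\frac{\varphi(x)+\varphi(y)}2-\varphi\Big(\frac{x+y}2\Big)\geqslant\norm{x-y}^q,\qquad x,y\in B.
\end{equation}
Up to normalization, this is the strong convexity of order $q$ used in \cite{WWJ16,YZ23}. Taking $y=-x$ shows that $\kappa\geqslant2$. Let $\kappa_q(E)$ be the infimum of the possible sizes. If $z$ minimizes $\Phi=\beta\varphi+(\text{an affine function})$ over a convex set $Q\subseteq B$, then $\Phi(z)\leqslant\Phi((z+u)/2)$ and \eqref{eq:mid} give
\begin{equation}\label{eq:growth}
\Phi(u)\geqslant\Phi(z)+2\beta\norm{u-z}^q,\qquad u\in Q.
\end{equation}
By convention, $\varphi=0$ is a mirror map of order $\infty$ and size $2$. The upper bounds below use a length $\theta$ that equals $2$ in this case. Their proofs remain valid with the terms coming from $\varphi$ deleted, because no two points of $B$ are then more than $\theta$ apart.

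A $k$-step method knows $E$, makes at most $k$ adaptive and possibly random queries anywhere in $E$, and returns a point $\hat x$. Only oracle calls are counted. The oracle returns $f(x),\dots,D^{p-1}f(x)$, together with a subgradient if $p=1$. Our lower bounds hold for every \emph{local} oracle, meaning one that gives the same answer at $x$ for functions that agree near $x$. Define
\[
\Val_k^p(E)=\inf_{\text{methods}}\ \sup_{f\in\F_1^{p-1}}\Ex\big[f(\hat x)-\min_Bf\big],\qquad
\Grad_k^p(E)=\inf_{\text{methods}}\ \sup_{f}\ \Ex\norm{\nabla f(\hat x)}_*.
\]
In the first definition $\hat x\in B$. In the second, $p\geqslant2$, $\hat x\in2B$, and $f$ ranges over the functions in $\F_1^{p-1}$ that have a global minimizer in $B$.

\section{Mirror Descent}\label{sec:2}
We first recall what a mirror map gives for Lipschitz functions \cite{NY83,SST11}. In its dual averaging form, mirror descent is
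\begin{equation}\label{eq:md}
z_i=\argmin_{z\in B}\Big\{\beta\varphi(z)+\sum_{j<i}\big[f(z_j)+\inner{f'(z_j),z-z_j}\big]\Big\},\qquad f'(z_j)\in\partial f(z_j).
\end{equation}

\begin{theorem}\label{thm:md}
Let $f\in\F^0_1$, let $\varphi$ have order $q$ and size $\kappa$, and put $\theta=\kappa k^{-1/q}$ and $\beta=\theta^{1-q}/2$. Then \eqref{eq:md} satisfies $\min_{i<k}f(z_i)-\min_Bf\leqslant\frac32\kappa k^{-1/q}$.
\end{theorem}
\begin{proof}
Let $\Psi_i$ be the minimal value in \eqref{eq:md}, and let $\E(i)=\sum_{j<i}f(z_j)-\Psi_i$. With $t=\norm{z_{i+1}-z_i}$, inequality \eqref{eq:growth} gives $\E(i+1)-\E(i)\leqslant t-2\beta t^q\leqslant\theta$. The claim follows from $\E(0)\leqslant0$ and $\Psi_k\leqslant k\min_Bf+k\theta/2$.
\end{proof}

For the converse we need a way to produce mirror maps. Let $\xi_1,\xi_2,\dots$ be independent uniform signs. A \emph{tree} is a sequence of maps $g_i=g_i(\xi_1,\dots,\xi_{i-1})\in B^*$. Put
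\[
V(n)=\sup_{\text{trees}}\ \Ex\Big\|\sum_{i=1}^n\xi_ig_i\Big\|_*.
\]
This sequence is nondecreasing, since a tree can be continued by zeros. The next lemma is a form of Pisier's theorem \cite{Pis75}; see also \cite{SST11}.

\begin{lemma}\label{lem:pisier}
Let $2\leqslant s<q<\infty$ and $A\geqslant1$. If $V(n)\leqslant An^{1-1/s}$ for all $n$, then $\kappa_q(E)$ is bounded by a constant that depends only on $A,s,q$.
\end{lemma}
\begin{proof}
For $n\geqslant0$, $z\in E^*$ and $x\in B$, let
\[
U_n(z)=\sup_{\text{trees}}\Ex\Big\|z+\sum_{i=1}^n\xi_ig_i\Big\|_*,\qquad \varphi_n(x)=\sup_{z}\{\inner{z,x}-U_n(z)\}.
\]
Each $\varphi_n$ is convex and lower semicontinuous, and $-V(n)\leqslant\varphi_n\leqslant0$. Joining two trees at a new root $g\in B^*$ shows that $U_n(z+g)+U_n(z-g)\leqslant2U_{n+1}(z)$.

Fix $x,y\in B$ with midpoint $w$ and distance $t>0$. Testing $\varphi_n(x)$ with $z+g$ and $\varphi_n(y)$ with $z-g$, and optimizing over $z$ and $g$, we get
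\[
\frac{\varphi_n(x)+\varphi_n(y)}2\geqslant\varphi_{n+1}(w)+\frac t2.
\]
Hence the nonnegative numbers $\delta_n=\frac12(\varphi_n(x)+\varphi_n(y))-\varphi_n(w)$ satisfy $\sum_{n<m}\delta_n\geqslant mt/2-V(m)$. For $m=\lceil(4A/t)^s\rceil$ the right side is at least $mt/4$, and $m^{1/s}\leqslant8A/t$.

Now let $\varphi=\sum_{n\geqslant0}(n+1)^{-1-(q-1)/s}\varphi_n$. The series converges uniformly, with $|\varphi|\leqslant A\sum_{n\geqslant1}n^{-q/s}$. The midpoint gap of $\varphi$ at $x,y$ is at least
\[
m^{-1-(q-1)/s}\cdot\frac{mt}4\geqslant\frac{t^q}{4(8A)^{q-1}}.
\]
Rescaling $\varphi$ and adding a constant gives the required mirror map.
\end{proof}

We now describe the object that obstructs fast optimization. A seminorm is \emph{Euclidean} if its square is a quadratic form.

\begin{definition}\label{def:chain}
A \emph{hidden $(N,\theta,\eta)$-chain} in $E$ consists of a finite probability space with a filtration $\Sigma_0\subseteq\dots\subseteq\Sigma_N$, random forms $G_1,\dots,G_N\in B^*$ with $G_j$ being $\Sigma_j$-measurable, and a random Euclidean seminorm $|\cdot|\leqslant\norm{\cdot}$ on $E$, such that:
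\begin{itemize}
\item[(a)] every convex combination of $G_1,\dots,G_N$ has norm at least $\theta$;
\item[(b)] for every $j\leqslant N$ and every $\Sigma_{j-1}$-measurable point $X\in E$,
\[
\Prob\Big(\max_{l\geqslant j}|\inner{G_l,X}|>\eta\ \text{ and }\ |X|\leqslant1\Big)\leqslant\eta.
\]
\end{itemize}
\end{definition}

By (a) and the minimax theorem, all the forms are at most $-\theta$ at some point of $B$. By (b), the future forms nearly vanish, with high probability, at any point of $B$ chosen from the past. The seminorm will serve to handle queries far outside $B$. Unlike in \cite{GN15}, the forms may be strongly dependent, and (a) need not survive a change of signs.

\begin{lemma}\label{lem:dvoretzky}
Given $N$ and $\eta>0$, every normed space of sufficiently large dimension has a hidden $(N,\frac12N^{-1/2},\eta)$-chain.
\end{lemma}
\begin{proof}
Let $m\geqslant\eta^{-3}$ be an integer. By Dvoretzky's theorem \cite{Dvo61}, if $\dim E$ is large enough, there are $e_1,\dots,e_{Nm}\in E^*$ with $\frac12\norm{\lambda}_2\leqslant\norm{\sum\lambda_ie_i}_*\leqslant\norm{\lambda}_2$ for all $\lambda$. Split them into $N$ groups of size $m$. Draw $G_j$ uniformly and independently from the $j$-th group, use the natural filtration, and put $|x|^2=\sum_i\inner{e_i,x}^2\leqslant\norm{x}^2$. Property (a) is immediate. If $|X|\leqslant1$, at most $\eta^{-2}$ indices satisfy $|\inner{e_i,X}|>\eta$. So the probability in (b) is at most $\eta^{-2}/m\leqslant\eta$.
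\end{proof}

The central step of the paper is that the margin improves whenever good mirror maps are missing.

\begin{theorem}\label{thm:dichotomy}
For every $q\in(2,\infty)$, $N\geqslant2$ and $\eta>0$ there is $K=K(q,N,\eta)<\infty$ with the following property. Every finite-dimensional normed space $E$ satisfies $\kappa_q(E)\leqslant K$ or has a hidden $(N,\frac14N^{-1/q},\eta)$-chain.
\end{theorem}

The proof is in Appendix \ref{sec:proofdichotomy}. The idea is as follows. If there is no good mirror map, Lemma \ref{lem:pisier} supplies a martingale whose norm grows polynomially faster than $\sqrt n$. A suitable block of $m$ increments then has norm much larger than $\sqrt m$, while its value at a point of $B$ chosen beforehand is only of order $\sqrt m$. After normalization, such a block is almost invisible from the past. A second blocking, of the kind introduced by James \cite{Jam64a} and familiar from the Maurey--Pisier theorem \cite{MP76}, converts a large sum into the margin condition (a).

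\section{Accelerated Mirror Descent}\label{sec:3}
\subsection{The upper bound}
The rate in the next theorem goes back to \cite{NN85,AGJ18}. The only change needed in \eqref{eq:amd} is that, for $q>2$, the weight $\beta$ depends on the number of steps.

\begin{theorem}\label{thm:amd}
Let $f\in\F_1^1$, let $\varphi$ have order $q$ and size $\kappa$, and put $\theta=\kappa k^{-1/q}$ and $\beta=\theta^{2-q}/4$. Then \eqref{eq:amd} satisfies
\[
f(y_k)-\min_Bf\leqslant3\kappa^2k^{-1-2/q}.
\]
\end{theorem}
\begin{proof}
Let $\alpha_i=(i+1)/2$ and $A_i=i(i+1)/4$, so that $A_{i+1}=A_i+\alpha_i$ and $\alpha_i^2\leqslant A_{i+1}$. Let $\ell_i$ be the linearization of $f$ at $x_i$, and let $\Psi_i$ be the minimal value in the definition of $z_i$. Consider the Lyapunov function
\[
\E(i)=A_if(y_i)-\Psi_i.
\]
Write $t=\norm{z_{i+1}-z_i}$. By \eqref{eq:growth}, $\Psi_{i+1}\geqslant\Psi_i+\alpha_i\ell_i(z_{i+1})+2\beta t^q$. Comparing $y_{i+1}$ with the feasible point $(A_iy_i+\alpha_iz_{i+1})/A_{i+1}$ and using $\ell_i\leqslant f$, we get
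\[
A_{i+1}f(y_{i+1})\leqslant A_if(y_i)+\alpha_i\ell_i(z_{i+1})+\frac{t^2}2.
\]
Thus $\E(i+1)-\E(i)\leqslant t^2/2-2\beta t^q\leqslant\theta^2/2$. Since $\E(0)\leqslant0$ and $\Psi_k\leqslant A_k\min_Bf+k\theta^2/4$, the error is at most $3\theta^2/(k+1)$.
\end{proof}

\subsection{The lower bound}
A hidden chain yields hard functions at every order of smoothness.

\begin{theorem}\label{thm:lower}
Let $k\geqslant1$, $N=2k+2$ and $\eta=2^{-N-7}$. Suppose that $E$ has a hidden $(N,\theta,\eta)$-chain with $\theta\geqslant\frac14N^{-1/2}$. For every $p\geqslant1$ and every randomized $k$-step method with a local oracle, there is an infinitely differentiable $f\in\F_1^{p-1}$ with a global minimizer $x^*\in B$ such that the output $\hat x\in E$ satisfies
\[
\Prob\big(f(\hat x)-f(x^*)\geqslant c_p\,\theta^pk^{1-p}\big)\geqslant\frac12.
\]
\end{theorem}

The proof is in Appendix \ref{sec:prooflower}. As in \cite{NY83,GN15,GKNS21,CGM24}, the hard function is modeled on a maximum of shifted linear forms. Distant queries are usually neutralized by adding a piece that depends on the norm \cite{DG20}. A general norm need not admit a dimension-free smoothing, so we use conditional averages built from the seminorm of the chain instead.

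Combining Theorems \ref{thm:dichotomy} and \ref{thm:lower}, we can pass from an algorithm to a mirror map.

\begin{corollary}\label{cor:converse}
For $q\in(2,\infty)$ and $k\geqslant1$ there is $K(q,k)<\infty$, independent of $E$, such that
\[
\Val_k^p(E)<c_pk^{-a(p,q)}\quad\Longrightarrow\quad\kappa_q(E)\leqslant K(q,k).
\]
For $p\geqslant2$ the same holds with $\Grad_k^p(E)$ in place of $\Val_k^p(E)$.
\end{corollary}
\begin{proof}
Take $N,\eta$ as in Theorem \ref{thm:lower} and $K$ as in Theorem \ref{thm:dichotomy}. If $\kappa_q(E)>K$, then Theorem \ref{thm:lower} applies with $\theta=\frac14N^{-1/q}\geqslant\frac18k^{-1/q}$. This gives $\Val_k^p(E)\geqslant c_pk^{-a(p,q)}$. For $\hat x\in2B$, convexity gives $\norm{\nabla f(\hat x)}_*\geqslant(f(\hat x)-f(x^*))/3$, which proves the second claim.
\end{proof}

\subsection{Higher-order mirror descent}
The higher-order scheme in \cite{WWJ16,YZ23} requires the order of $\varphi$ to equal $p$. For other pairs $(p,q)$, the exponent $a(p,q)$ for function values was obtained in \cite{CGM24} for $\ell_s$ norms, with the remark that the argument extends to other norms given a uniformly convex regularizer. We use a short variant in which the mirror step is a minimization over nested sets. It is related to accelerated level methods \cite{Lan15} and to the use of nested sets in \cite{MBGM26}.

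Let $p\geqslant2$ and $F=f+h$, where $h:E\to\mathbb R$ is a known convex function. Let $T_x$ be the Taylor polynomial of $f$ of degree $p-1$ at $x$. A \emph{phase} has parameters $\Delta,n,\theta$, and starts from a point $y\in B$ and the set $Q=B$. Writing $w(u)=y+(u-y)/n$ for the current $y$, one iteration computes
\begin{equation}\label{eq:higher}
\begin{split}
z&=\argmin_{u\in Q}\varphi(u),\qquad x=w(z),\\
\bar u&=\argmin_u\big\{(T_x+h)(w(u))\ \big|\ u\in B,\ \norm{u-z}\leqslant\theta\big\},\qquad \bar y=w(\bar u).
\end{split}
\end{equation}
If $F(\bar y)\leqslant F(y)-\Delta/(4n)$, then $y$ is replaced by $\bar y$. Otherwise $Q$ is replaced by $\{u\in Q:\Gamma(u)\leqslant-\Delta/(4n)\}$, where
\begin{equation}\label{eq:cut}
\Gamma(u)=\inner{\nabla f(\bar y),w(u)-\bar y}+h(w(u))-h(\bar y).
\end{equation}
Each iteration makes two queries. The phase ends after $3n$ iterations, or earlier if $Q$ becomes empty.

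\begin{theorem}\label{thm:higher}
Let $p\geqslant2$, and suppose that $E$ has a mirror map of order $q\in[2,\infty]$ and size $\kappa$. Then deterministic methods built from \eqref{eq:higher} give
\[
\max\{\Val_k^p(E),\Grad_k^p(E)\}\leqslant C_p\,\kappa^pk^{-a(p,q)},\qquad k\geqslant1.
\]
\end{theorem}
The proof is in Appendix \ref{sec:proofhigher}. The passage from values to gradients adapts the accumulative regularization of Lan, Ouyang and Zhang \cite{LOZ23}.

\subsection{The optimal rates}
Let $\X$ be a family of finite-dimensional normed spaces. Its dimension-free errors are
\[
\Val_k^p(\X)=\sup_{E\in\X}\Val_k^p(E),\qquad \Grad_k^p(\X)=\sup_{E\in\X}\Grad_k^p(E).
\]
Here the method may be tailored to each $E$. Define
\[
q(\X)=\inf\Big\{r\in[2,\infty]\ \Big|\ \sup_{E\in\X}\kappa_r(E)<\infty\Big\}.
\]
By our convention, $r=\infty$ always belongs to this set. In the language of \cite{Pis75}, $q(\X)$ is the critical power type of uniformly convex renormings of the family.

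\begin{theorem}\label{thm:main}
Let $\X$ be a family of finite-dimensional normed spaces of unbounded dimension, and let $q=q(\X)$. For all $p\geqslant1$, $k\geqslant1$ and $r>q$,
\[
c_p\,k^{-(p-1+p/q)}\leqslant\Val_k^p(\X)\leqslant C(p,r,\X)\,k^{-(p-1+p/r)}.
\]
If the infimum defining $q$ is attained, in particular if $q=\infty$, both inequalities hold with $r=q$. For $p\geqslant2$ the same statements hold for $\Grad_k^p(\X)$. The upper bound on $\Val_k^p(\X)$ is achieved by mirror descent \eqref{eq:md} for $p=1$, and by accelerated mirror descent \eqref{eq:amd} for $p=2$.
\end{theorem}
\begin{proof}
For $r'<r<\infty$, a mirror map of order $r'$ multiplied by $2^{r-r'}$ has order $r$. So $\sup_{\X}\kappa_r<\infty$ for every $r>q$, and the upper bounds follow from Theorems \ref{thm:md}, \ref{thm:amd} and \ref{thm:higher}.

If $q=2$, the lower bounds follow from Lemma \ref{lem:dvoretzky} and Theorem \ref{thm:lower}, as in the proof of Corollary \ref{cor:converse}. If $q>2$, fix $k$ and let $2<s<q$. Some $E\in\X$ has $\kappa_s(E)>K(s,k)$, so by Corollary \ref{cor:converse} both errors are at least $c_pk^{-a(p,s)}$. Since $c_p$ does not depend on $s$, we may let $s\uparrow q$.
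\end{proof}

Comparing exponents gives converses to the rates discussed in the introduction.

\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{itemize}
\item[(i)] If $\Val_k^2(\X)=o(1/k)$, then $q<\infty$, and \eqref{eq:amd} has a dimension-free rate $O(k^{-1-\delta})$ for some $\delta>0$.
\item[(ii)] If $p\geqslant2$ and $\Val_k^p(\X)=O(k^{-p})$, then $\X$ has mirror maps of uniformly bounded size of every order $r>p$. In particular, the rate $O(k^{-2})$ for smooth functions forces $q=2$.
\item[(iii)] The inverse cubic bound $\Grad_k^2(\X)^2=O(k^{-3})$ holds if $q<4$ and fails if $q>4$.
\end{itemize}
\end{corollary}

Part (iii) does not conflict with \cite{YZ23}. The constants there involve a strongly convex mirror map, whose range may grow with the dimension. Our last statement shows that the Rademacher type cannot replace $q(\X)$.

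\begin{corollary}\label{cor:james}
There are a family $\X$ and a constant $C$ such that $\Val_k^2(\X)\geqslant c_2/k$ for all $k$, although
\begin{equation}\label{eq:type}
\Ex\Big\|\sum_{i=1}^n\xi_ig_i\Big\|_*\leqslant C\sqrt n
\end{equation}
for all $E\in\X$, all $n$, and all fixed $g_1,\dots,g_n\in B^*$.
\end{corollary}
\begin{proof}
James \cite{Jam78} constructed a nonreflexive Banach space $Y$ of type $2$. In particular, \eqref{eq:type} holds for vectors in the unit ball of $Y$. By his criterion for nonreflexivity \cite{Jam64b}, there are $y_i$ and $y_j^*$ in the unit balls of $Y$ and $Y^*$ with $y_j^*(y_i)=\frac12$ for $j\leqslant i$ and $y_j^*(y_i)=0$ for $j>i$.

Let $E_d$ be the dual of $\operatorname{span}\{y_1,\dots,y_{2^d}\}$, and let $\X=\{E_d:d\geqslant1\}$. For a dyadic interval $I\subseteq\{1,\dots,2^d\}$, let $x_I\in E_d$ be the average of the restrictions of $y_j^*$, $j\in I$. If $I$ has halves $I'<I''$, then $x_I$ is the midpoint of $x_{I'}$ and $x_{I''}$. Evaluation at $y_{\max I'}$ shows that $\norm{x_{I'}-x_{I''}}\geqslant\frac12$. Applying \eqref{eq:mid} at each of the $d$ levels gives $\kappa_r(E_d)^r\geqslant d\,2^{-r}$ for every finite $r$. Hence $q(\X)=\infty$, and Theorem \ref{thm:main} applies.
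\end{proof}

For this family, \eqref{eq:type} shows that $k$ forms with a margin under every choice of signs have margin $O(k^{-1/2})$. So the bound of \cite[Proposition 2]{GN15} is at most of order $k^{-2}$, whereas dimension-free acceleration is in fact impossible.

\section{Discussion}
We have shown that, on norm balls and with smoothness measured in the same norm, the best order of a mirror map determines the optimal dimension-free exponent at every integer order of smoothness. In this sense the geometric assumption behind the Lyapunov analysis of accelerated mirror descent is necessary.

Several questions remain open. When the infimum $q(\X)$ is not attained, our bounds differ by a factor $k^{o(1)}$, and we do not know whether a dimension-free rate $O(k^{-2})$ forces mirror maps of order exactly $2$. The constant $K(q,k)$ is very large, so our results do not determine the complexity in a prescribed dimension. The mirror map of Lemma \ref{lem:pisier} need not be efficiently computable. Finally, the restriction to a single norm matters. When the feasible set and the smoothness are measured in different norms, other methods can be faster than accelerated mirror descent \cite{MBGM26,LGD26}, and it would be interesting to identify the invariant that governs that case.

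\appendix
\section{The Proof in Section \ref{sec:2}}
\subsection{The Proof of Theorem \ref{thm:dichotomy}}\label{sec:proofdichotomy}
Choose $r\in(2,q)$ so close to $q$ that $\vartheta:=N^{-1/r}\geqslant\frac12N^{-1/q}$. Choose $s\in(r,q)$, a number $\gamma$ with $1-1/r<\gamma<1-1/s$, and an integer $M\geqslant N$ with
\[
M^\gamma\geqslant2\sqrt N\,M^{1-1/r}.
\]
Note that $\gamma>\frac12$. All constants in this proof depend only on $q,N,\eta$.

\medskip\noindent\textbf{Step 1: A large sum contains blocks with a margin.}
Let $b_1,\dots,b_M\in B^*$ satisfy $\norm{\sum b_i}_*>M^\gamma$. We claim that there are a partition of $\{1,\dots,M\}$ into intervals $J_1<\dots<J_N$ and coefficients $\lambda_i\in[0,M]$ such that the $N$ vectors $\sum_{i\in J_j}\lambda_ib_i$ lie in $B^*$ and all their convex combinations have norm greater than $\vartheta$.

Suppose not. We show by induction on $t$ that any $N^t\leqslant M$ of the $b_i$ have a convex combination of norm at most $\vartheta^t$. This is clear for $t=0$. Given $N^{t+1}$ indices, split them into $N$ consecutive groups of equal size. In each group take a convex combination of norm at most $\vartheta^t$ and divide it by $\vartheta^t$. The resulting vectors lie in $B^*$ and have coefficients at most $\vartheta^{-t}\leqslant M$. By assumption, some convex combination of them has norm at most $\vartheta$. Multiplying by $\vartheta^t$ completes the induction.

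Take $x\in B$ with $\inner{\sum b_i,x}=\norm{\sum b_i}_*$, and let $\tau_1\geqslant\dots\geqslant\tau_M$ be the numbers $\inner{b_i,x}$ in decreasing order. The induction shows that $\tau_{N^t}\leqslant\vartheta^t$. Hence $\tau_i\leqslant(N/i)^{1/r}$ for every $i$, and
\[
\Big\|\sum_ib_i\Big\|_*\leqslant N^{1/r}\frac{M^{1-1/r}}{1-1/r}\leqslant2\sqrt N\,M^{1-1/r}\leqslant M^\gamma.
\]
This contradiction proves the claim.

Now round each $\lambda_i$ down to a multiple of $\vartheta/(3M)$, which changes each of the $N$ vectors by at most $\vartheta/3$, and then multiply by $\frac34$. The new vectors lie in $B^*$, and their convex combinations have norm at least $\vartheta/2\geqslant\frac14N^{-1/q}$. The partition and the new coefficients belong to a fixed finite list, whose length we call $C_0$.

\medskip\noindent\textbf{Step 2: Either a mirror map exists or some martingale is large.}
Choose an integer $m_0$ such that, for every $T\geqslant1$, the numbers $m=m_0T$ and $n=mM^T$ satisfy
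\begin{equation}\label{eq:m}
2NC_0\,n^2\exp\Big(-\frac{\eta^2m}{2M^3}\Big)\leqslant\eta.
\end{equation}
This is possible because the left side is at most $2NC_0\big(4m_0^2M^2e^{-\eta^2m_0/(2M^3)}\big)^T$.

Suppose first that $V(m_0TM^T)\leqslant m_0TM^{\gamma T}+1$ for all $T\geqslant1$. For any $\nu\geqslant1$, take $T=\lfloor\log_M\nu\rfloor+1$. Since $V$ is nondecreasing,
\[
V(\nu)\leqslant m_0(1+\log_M\nu)(M\nu)^\gamma+1\leqslant A\nu^{1-1/s}
\]
for a constant $A\geqslant1$. Lemma \ref{lem:pisier} then bounds $\kappa_q(E)$, and we take this bound as $K$.

Otherwise, for some $T$ and the corresponding $m,n$, there is a tree with $\Ex\norm{\sum_{i\leqslant n}\xi_ig_i}_*>mM^{\gamma T}+1$. The norm never exceeds $n$, so the event
\[
\Omega=\Big\{\xi\in\{\pm1\}^n\ \Big|\ \Big\|\sum_{i\leqslant n}\xi_ig_i\Big\|_*>mM^{\gamma T}\Big\}
\]
has probability at least $1/n$. We construct a chain in this case.

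\medskip\noindent\textbf{Step 3: Select one pattern of coefficients.}
For $0\leqslant l\leqslant T$, divide $\{1,\dots,n\}$ into consecutive blocks of length $mM^l$, called blocks of level $l$. Call such a block \emph{large} if the sum of $\xi_ig_i$ over it has norm greater than $mM^{\gamma l}$. No block of level $0$ is large, and for $\xi\in\Omega$ the block of level $T$ is large. So for $\xi\in\Omega$ there is a large block of some level $l\geqslant1$ none of whose $M$ subblocks of level $l-1$ is large.

Divide the sums over these subblocks by $mM^{\gamma(l-1)}$. The resulting vectors satisfy the hypothesis of Step 1. We obtain a partition of $\{1,\dots,n\}$ into intervals $I_1<\dots<I_N$ and coefficients $\mu_i$, vanishing outside the large block, such that the forms
\begin{equation}\label{eq:G}
G_j=\sum_{i\in I_j}\mu_i\xi_ig_i
\end{equation}
lie in $B^*$ and satisfy property (a) with $\theta=\frac14N^{-1/q}$. Since $\gamma>\frac12$,
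\begin{equation}\label{eq:variance}
\sum_i\mu_i^2\leqslant mM^l\Big(\frac{M}{mM^{\gamma(l-1)}}\Big)^2\leqslant\frac{M^3}m=:v.
\end{equation}
The pattern $(I_j,\mu_i)$ depends on $\xi$, but it is determined by the large block and an entry of the list in Step 1. So there are at most $C_0n$ patterns, and one of them works on a set $\Omega'\subseteq\Omega$ with $\Prob(\Omega')\geqslant1/(C_0n^2)$.

Fix this pattern. The probability space of the chain is $\Omega'$ with the uniform measure, and $\Sigma_j$ is generated by the signs with indices in $I_1\cup\dots\cup I_j$. The forms are given by \eqref{eq:G}, and the seminorm by
\[
|x|^2=\frac1v\sum_{i=1}^n\mu_i^2\inner{g_i,x}^2.
\]
By \eqref{eq:variance}, $|x|\leqslant\norm{x}$.

\medskip\noindent\textbf{Step 4: The chain is hidden.}
Let $X$ be $\Sigma_{j-1}$-measurable, and extend it to all of $\{\pm1\}^n$ as a function of the signs preceding $I_j$. As the pattern is fixed, the forms and the seminorm are also defined on the whole cube. For $l\geqslant j$,
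\[
\inner{G_l,X}=\sum_{i\in I_l}\xi_id_i,\qquad d_i=\mu_i\inner{g_i,X}.
\]
Each $d_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, and $\sum_{i\in I_l}d_i^2\leqslant v|X|^2$. Since $\cosh t\leqslant e^{t^2/2}$, under the uniform measure on the cube we have
\[
\Ex\exp\Big(\lambda\sum_{i\in I_l}\xi_id_i-\frac{\lambda^2}2\sum_{i\in I_l}d_i^2\Big)\leqslant1,\qquad\lambda\in\mathbb R.
\]
Markov's inequality with $\lambda=\pm\eta/v$ gives
\[
\Prob\big(|\inner{G_l,X}|>\eta,\ |X|\leqslant1\big)\leqslant2e^{-\eta^2/(2v)}.
\]
We sum over $l\geqslant j$ and divide by $\Prob(\Omega')$. By \eqref{eq:m} the result is at most $\eta$, which is property (b). \qed

\section{The Proof in Section \ref{sec:3}}
\subsection{The Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}
We work with the ball of radius $\rho=8N/\theta$ and rescale at the end. Put $\Lambda=1+\rho+8N$. Since $\rho\leqslant32N^{3/2}$ and $N^{3/2}\leqslant2^N$,
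\begin{equation}\label{eq:eta}
\eta(\Lambda+N+3)\leqslant2^{-N-7}\cdot45N^{3/2}\leqslant\frac12.
\end{equation}

\medskip\noindent\textbf{Step 1: Define the hard function.}
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\psi(t)=\int_{-\infty}^t\chi(\tau)(1-e^{-\tau})\,d\tau$. Then $\psi$ is convex and $0\leqslant\psi'<1$. Moreover, for each $i\geqslant2$ the ratio $|\psi^{(i)}|/(1-\psi')$ is bounded on $\mathbb R$.

Define $s\oplus t=s+\psi(t-s)$. This function is convex and nondecreasing in both arguments, and
\begin{equation}\label{eq:oplus}
\max\{s,t-3\}\leqslant s\oplus t\leqslant\max\{s,t\},\qquad s\oplus t=s\quad\text{if }t\leqslant s+1.
\end{equation}
With $\omega(x)=\sqrt{1+|x|^2}$, put $v_0=-8N$ and, for $1\leqslant j\leqslant N$,
\[
W_j(x)=\Ex\big[e^{\omega(x)}\,\big|\,\Sigma_{j-1}\big],\qquad u_j(x)=\log\big(e^{\inner{G_j,x}}+e^{-\Lambda}W_j(x)\big),\qquad v_j=u_j-3j.
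\]
Finally let
\[
H_j=v_0\oplus\big(v_1\oplus(\cdots\oplus v_j)\big),\qquad H=H_N.
\]
The function $H_j$ is $\Sigma_j$-measurable. Each $u_j$ is the logarithm of a finite positive combination of exponentials of convex functions. So $u_j$ and $H_j$ are convex and infinitely differentiable.

By property (a) there is $x^*\in\rho B$ with $\inner{G_j,x^*}\leqslant-8N$ for all $j$. As $W_j(x^*)\leqslant e^{1+\rho}$, we have $u_j(x^*)\leqslant-8N+\log2$, so $v_j(x^*)\leqslant-8N$. Since $H\geqslant v_0$, \eqref{eq:oplus} shows that
\begin{equation}\label{eq:min}
\min_EH=H(x^*)=-8N.
\end{equation}

\medskip\noindent\textbf{Step 2: Bound the derivatives.}
In this step, \emph{bounded} means bounded by a constant that depends only on the order $i\geqslant1$ of the derivative.

The quadratic $P=1+|x|^2$ satisfies $\norm{DP}\leqslant2\sqrt P$ and $\norm{D^2P}\leqslant2$. By the chain rule, $\norm{D^i\omega}$ is at most a constant times $P^{(1-i)/2}$, and hence bounded. Therefore $e^{-u_j}\norm{D^ie^{u_j}}$ is bounded. Applying the chain rule to the logarithm shows that $\norm{D^iv_j}$ is bounded.

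Now fix $j$ and let $S_l=v_l\oplus(\cdots\oplus v_j)$, so that $S_l=v_l+\psi(S_{l+1}-v_l)$ for $l<j$. By Fa\`a di Bruno's formula,
\[
D^iS_l=\psi'\,D^iS_{l+1}+(1-\psi')\,D^iv_l+Z.
\]
Here $Z$ is a sum of a bounded number of terms. Each is a factor $\psi^{(m)}$ with $2\leqslant m\leqslant i$, times a product of derivatives of $S_{l+1}-v_l$ of orders less than $i$. For $i=1$ we have $Z=0$. By induction on $i$, these lower derivatives are bounded. Since $|\psi^{(m)}|/(1-\psi')$ is bounded, there is a constant $C_i$ with $\norm{D^iv_j}\leqslant C_i$ and
\[
\norm{D^iS_l}\leqslant\psi'\norm{D^iS_{l+1}}+(1-\psi')\,C_i.
\]
The right side is a convex combination, so backward induction on $l$ gives $\norm{D^iS_l}\leqslant C_i$. In particular $\norm{D^pH_j}\leqslant C_p$ for every $j$, independently of $N$ and $E$.

\medskip\noindent\textbf{Step 3: Estimate what one query can see.}
Let $X$ be $\Sigma_{j-1}$-measurable and let $w=\log W_j(X)\geqslant1$. Call $X$ \emph{regular at $j$} if
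\[
\max_{l\geqslant j}|\inner{G_l,X}|\leqslant\max\{1,w-\Lambda\}.
\]
Since $\omega(X)\geqslant|X|$, Markov's inequality gives $\Prob(|X|>w+N+3)\leqslant e^{-N-3}$. Apply property (b) to $X/(w+N+3)$. By \eqref{eq:eta},
\[
\eta(w+N+3)\leqslant\tfrac12+\tfrac12\max\{0,w-\Lambda\}\leqslant\max\{1,w-\Lambda\}.
\]
Hence
\begin{equation}\label{eq:regular}
\Prob(X\text{ is not regular at }j)\leqslant e^{-N-3}+\eta\leqslant2^{-N-2}.
\end{equation}

Suppose that $X$ is regular at $j$. We have $u_j(X)\geqslant\max\{\inner{G_j,X},w-\Lambda\}$. Considering the cases $w-\Lambda\geqslant1$ and $w-\Lambda<1$ separately, we get
\begin{equation}\label{eq:uj}
u_j(X)\geqslant-1,\qquad\inner{G_l,X}\leqslant u_j(X)+2\quad(l\geqslant j).
\end{equation}
Consequently $e^{u_l(X)-u_j(X)}\leqslant e^2+W_l(X)/W_j(X)$. As $e^{3d}-e^2\geqslant4^d$ for $d\geqslant1$, it follows that for $l\geqslant j$,
\begin{equation}\label{eq:jump}
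v_l(X)\geqslant v_j(X)\quad\Longrightarrow\quad W_l(X)\geqslant4^{l-j}W_j(X),
\end{equation}
the case $l=j$ being trivial. The event on the right of \eqref{eq:jump} belongs to $\Sigma_l$. Its conditional probability given $\Sigma_{j-1}$ is at most $4^{j-l}$, because $\Ex[W_l(X)\mid\Sigma_{j-1}]=W_j(X)$.

\medskip\noindent\textbf{Step 4: Follow the method.}
Fix the random seed of the method. Let $x_1,\dots,x_k$ be its queries on $H$, adding dummy queries if necessary, and let $x_{k+1}=\hat x$. Put $i_0=0$. As long as $t\leqslant k$ and $i_{t-1}<N$, let $i_t$ maximize $v_j(x_t)$ over $j>i_{t-1}$. If $i_t<N$, then by \eqref{eq:oplus} the tail $v_{i_t+1}\oplus(\cdots\oplus v_N)$ is less than $v_{i_t}+1$ near $x_t$. So in every case
\begin{equation}\label{eq:local}
H=H_{i_t}\quad\text{in a neighborhood of }x_t.
\end{equation}

The indices $i_t$ may depend on the whole chain, so we compare the true run with runs that use fixed indices. For $S=\{j_1<\dots<j_t\}\subseteq\{1,\dots,N-1\}$ with $0\leqslant t\leqslant k$, let $X_S$ be the $(t+1)$-th point of the method when its $\tau$-th query is answered using $H_{j_\tau}$, for $\tau=1,\dots,t$. With $\max\emptyset=0$, the point $X_S$ is $\Sigma_{\max S}$-measurable. By \eqref{eq:local} and the locality of the oracle, $x_{t+1}=X_{\{i_1,\dots,i_t\}}$ whenever $i_t<N$.

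Let $\mathcal R$ be the event that every $X_S$ is regular at $\max S+1$. By \eqref{eq:regular}, $\Prob(\mathcal R)\geqslant\frac34$.

Fix $0=j_0<j_1<\dots<j_t=N$ with $t\leqslant k$. Suppose that $\mathcal R$ holds and that $i_\tau=j_\tau$ for all $\tau\leqslant t$. Then for every $\tau$, the event on the right of \eqref{eq:jump} occurs with
\[
X=X_{\{j_1,\dots,j_{\tau-1}\}},\qquad j=j_{\tau-1}+1,\qquad l=j_\tau.
\]
By successive conditioning, the probability that all $t$ of these events occur is at most
\[
\prod_{\tau=1}^t4^{-(j_\tau-j_{\tau-1}-1)}=4^{t-N}\leqslant4^{k-N}.
\]
There are at most $2^N$ such sequences, and $2^N4^{k-N}=\frac14$. Thus, with probability at least $\frac12$, the event $\mathcal R$ holds and $i_k$ is defined and less than $N$. In that case $\hat x$ is regular at $j=i_k+1$. By \eqref{eq:oplus} and \eqref{eq:uj},
\[
H(\hat x)\geqslant v_j(\hat x)-3j\geqslant-1-6N\geqslant-7N.
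\]
Together with \eqref{eq:min}, this gives $H(\hat x)-\min H\geqslant N$.

\medskip\noindent\textbf{Step 5: Rescale.}
Step 4 holds for every seed. Averaging over the seed, we find one realization of $H$ for which the gap is at least $N$ with probability at least $\frac12$ over the seed.

By Step 2 and \eqref{eq:min}, the function $f(x)=H(\rho x)/(C_p\rho^p)$ belongs to $\F_1^{p-1}$ and has a global minimizer in $B$. This fixed change of scale turns a method for $f$ into a method for $H$. A gap of $N$ for $H$ corresponds to a gap of
\[
\frac{N}{C_p\rho^p}=\frac{\theta^pN^{1-p}}{8^pC_p}
\]
for $f$. Since $N\leqslant4k$, the theorem follows. \qed

\subsection{The Proof of Theorem \ref{thm:higher}}\label{sec:proofhigher}
Write $a=a(p,q)\in[1,3p/2]$. For $f\in\F_1^{p-1}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|f(y)-T_x(y)|\leqslant\tfrac12\norm{y-x}^p,\qquad\norm{\nabla f(y)-\nabla T_x(y)}_*\leqslant\norm{y-x}^{p-1}.
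\end{equation}

\medskip\noindent\textbf{Step 1: One phase halves the error.}
Let $x^*$ minimize $F$ over $B$, and suppose that $F(y)-F(x^*)\leqslant\Delta\leqslant1$ at the start of a phase. Choose
\[
n=\big\lfloor(8\kappa^p/\Delta)^{1/a}\big\rfloor+1,\qquad\theta=\kappa n^{-1/q},
\]
so that $2(\theta/n)^p<\Delta/(4n)$. We claim that $F(y)-F(x^*)\leqslant\Delta/2$ at the end of the phase. Suppose not. Since $F(y)$ never increases, the error then exceeds $\Delta/2$ throughout the phase.

Consider an iteration in which $Q$ is cut. By convexity, the function \eqref{eq:cut} satisfies
\[
\Gamma(x^*)\leqslant F(w(x^*))-F(\bar y)\leqslant-\frac\Delta{2n}+\frac\Delta{4n}=-\frac\Delta{4n}.
\]
So $x^*$ stays in $Q$, and all $3n$ iterations are performed. On the other hand, let $u\in B$ satisfy $\norm{u-z}\leqslant\theta$. The first-order optimality condition for $\bar u$, which does not require $T_x$ to be convex, is
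\[
\inner{\nabla T_x(\bar y),w(u)-\bar y}+h(w(u))-h(\bar y)\geqslant0.
\]
Since $\norm{\bar y-x}\leqslant\theta/n$ and $\norm{w(u)-\bar y}\leqslant2\theta/n$, \eqref{eq:taylor} gives $\Gamma(u)\geqslant-2(\theta/n)^p>-\Delta/(4n)$. Thus the cut removes every point within distance $\theta$ of $z$. For $q=\infty$ this would include $x^*$, so no cut occurs. For $q<\infty$, \eqref{eq:growth} shows that a cut increases $\varphi(z)$ by at least $2\theta^q$.

Therefore every iteration decreases the Lyapunov function
\[
\E=\frac{4n}{\Delta}\big[F(y)-F(x^*)\big]+\frac{\varphi(x^*)-\varphi(z)}{2\theta^q}
\]
by at least $1$. Initially $\E\leqslant4n+n/2$. Also $\E>2n$ throughout, because $x^*\in Q$. This is impossible over $3n$ iterations, which proves the claim.

\medskip\noindent\textbf{Step 2: Function values.}
By \eqref{eq:taylor}, a minimizer of $T_0+h$ over $B$ has error at most $1$. Starting there, run phases with $\Delta=1,\frac12,\frac14,\dots$. Their lengths are bounded by a geometric sequence, so accuracy $\varepsilon\leqslant1$ costs at most $C_p(\kappa^p/\varepsilon)^{1/a}$ queries. Taking $h=0$ gives the bound on $\Val_k^p(E)$, with small $k$ covered by the starting point.

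By scaling, minimizing $F$ over any ball of radius $\rho$ to accuracy $\varepsilon\leqslant\rho^p$ costs at most
\begin{equation}\label{eq:cost}
C_p(\kappa^p\rho^p/\varepsilon)^{1/a}
\end{equation}
queries.

\medskip\noindent\textbf{Step 3: Gradient norms.}
Let $f$ have a global minimizer in $B$, and let $0<\varepsilon\leqslant1$. Put
\[
x_0=0,\qquad F_0=f,\qquad\rho_j=2^{-j},\qquad\lambda_j=2^{-j/2}\varepsilon/8.
\]
Suppose that $F_j$ has a global minimizer in $x_j+\rho_jB$. Use Step 2 to find $x_{j+1}$ in this ball with $F_j(x_{j+1})-\min F_j\leqslant\lambda_{j+1}\rho_{j+1}$, and set
\[
F_{j+1}=F_j+\lambda_{j+1}\norm{\,\cdot-x_{j+1}}.
\]
Outside $x_{j+1}+\rho_{j+1}B$ we have $F_{j+1}>F_{j+1}(x_{j+1})$. So $F_{j+1}$ has a global minimizer in that ball, and the construction can continue.

Stop at the first $J$ with $\rho_J^{p-1}\leqslant\varepsilon/4$. At a global minimizer of $F_J$ we have $\norm{\nabla f}_*\leqslant\sum_{j\geqslant1}\lambda_j\leqslant\varepsilon/2$. Query $x_J$ and return a minimizer $\hat x$ of $\norm{\nabla T_{x_J}}_*$ over $x_J+\rho_JB$. Two applications of \eqref{eq:taylor} give $\norm{\nabla f(\hat x)}_*\leqslant\varepsilon$. Also $\norm{\hat x}\leqslant\sum_j\rho_j\leqslant2$.

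For $j<J$,
\[
1\leqslant\frac{\rho_j^p}{\lambda_{j+1}\rho_{j+1}}\leqslant\frac{23\cdot2^{-j/2}}\varepsilon.
\]
So by \eqref{eq:cost} the total number of queries is at most $C_p(\kappa^p/\varepsilon)^{1/a}$. For the remaining small values of $k$, one query suffices, since a minimizer of $\norm{\nabla T_0}_*$ over $B$ has gradient norm at most $2$. This proves the bound on $\Grad_k^p(E)$. \qed

\end{document}
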